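Claude

*Autonomous unpublished manuscript*

*Article*

# Diminishing returns in a cold-standby system with arbitrary operating and repair times

**Abstract:** A cold-standby system with $n$ units and one repairperson is considered. Suppose that no unit is lost and that the operating and repair times form two independent i.i.d. sequences with finite means. We prove that the long-run availability is log-concave in $n$, whatever the two distributions. This is sharp: no positive power of the availability is concave for all distributions. The proof rests on an exact formula for the down time in terms of band crossings by the difference of two stationary renewal processes. We then study a repairperson who works only while fewer than $R$ units are operational. With loss of units and immediate recall of the repairperson, the mean time to replacement is convex in $R$ if the outcome of an operating period is independent of its length. Without this independence, which preventive maintenance usually breaks, the limiting availability as $n\to\infty$ is log-concave in $R$. With multiple vacations of any distribution and no losses, the availability is log-concave in $R$ if the operating times are memoryless and independent of the repair times. Examples show that preventive maintenance in a finite system, and vacations with general operating times, can each destroy log-concavity.

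## 1. Introduction

Redundancy is one of the main ways of improving a repairable system, and each spare unit has a price. The classical methods for allocating spares add units one at a time, where the gain is largest [1,2]. They are justified when the logarithm of the availability is concave in the number of units. It is therefore important to know when this law of diminishing returns holds.

Ruiz-Castro [3] modelled a multi-state cold-standby system with phase-type (PH) times, preventive maintenance and loss of units. Its repairperson takes vacations while at least $R$ units are operational. The state space grows exponentially with the number of units, and the best $R$ is found by numerical comparison in a system of four units. This raises the question of how performance depends on the number of units and on $R$. PH distributions are dense, so an answer valid for all of them cannot use any ageing property.

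In its simplest form, the system is a closed cycle of two queues, and its availability is proportional to the throughput. For exponential servers, concavity of the throughput in the population or in the buffer sizes was proved in [4–6]. It was extended to PERT distributions, which are built from exponentials by sums and maxima, in [7,8]. The most general result known to us is that of Rajan and Agrawal [9], which covers a large class of networks with new-better-than-used (NBU) times. This assumption is restrictive in maintenance. A repair facility receives a mixture of short preventive jobs and long corrective ones, and a mixture of two different exponential distributions is already not NBU. Exact analyses of the two-queue cycle also restrict one server, to exponential times [10] or to Erlang mixtures [11].

In the present study the distributional assumptions are removed. Let the operating and repair times be independent, with finite means $a$ and $b$, and let there be no losses or vacations. Write $\gamma_n$ for the long-run time per operating period with $n$ units, $A_n=a/\gamma_n$ for the availability, and $\Delta_n=\gamma_n-\gamma_{n+1}$. The main result, Theorem 2, is

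$$\Delta_n-\Delta_{n+1}\ \ge\ \frac{\Delta_n\Delta_{n+1}}{\max(a,b)},\qquad\text{and hence}\qquad A_{n+1}^2\ge A_nA_{n+2}.$$

The constant in the first inequality is best possible. The second cannot be strengthened to concavity of $A_n^{\,s}$ for any $s>0$. Thus the concavity known for NBU times fails in general, but the property needed for allocating spares always holds. We then examine how far diminishing returns survive the three features of [3]: loss of units, preventive maintenance and multiple vacations.

Several tools are borrowed. Queues driven by a service process that never stops are called autonomous [12]. Band crossings summed over all levels are known to measure the truncated variation of a path [13]. Reading a queueing recursion backwards goes back to Loynes [14], and the discrete convexity used below is that of Murota [15]. To our knowledge, the crossing formula for the closed system and the inequality above are new.

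Section 2 describes the system and Section 3 derives the crossing formula. The main theorem is proved in Section 4. Section 5 treats the threshold policy, and Section 6 the consequences for optimisation. Section 7 contains the examples and Section 8 the conclusions.

## 2. Assumptions of the system

The system starts with $n$ operational units. One is online, and the others wait without degrading. An *operating period* ends with the *removal* of the online unit, because of a failure or for preventive maintenance. An operational unit, if there is one, takes its place at once.

### *2.1. The assumptions*

Assumption 1. The $i$th operating period has length $\xi_i>0$, with finite mean $a$. Its *outcome* is either the loss of the unit, with probability $p\in[0,1)$, or a job for the repair facility with a positive service time. The pairs (length, outcome) are i.i.d.

Assumption 2. One repairperson serves the jobs in order of arrival and without interruption, leaving each unit as good as new. The service time of the $j$th job is $\eta_j$, with finite mean $b$.

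Assumption 3. When all units have been lost, the system is replaced at once by a new one.

Assumption 4 (immediate recall). There is a threshold $R\in\{1,\dots,n\}$. A free repairperson starts the next waiting job as soon as fewer than $R$ units are operational.

Assumption 4 is replaced by multiple vacations in Section 5.3. The following condition is used only where stated.

**Condition (I).** The outcome of an operating period is independent of its length.

The model of [3] satisfies Assumptions 1–3 when the times between external shocks are geometric. Assumption 4 corresponds there to vacations lasting one unit of time.

### *2.2. The basic system*

The *basic system* is the case $p=0$, $R=n$, under (I). It is the classical cold-standby system in which the repairperson works whenever there is a job.

## 3. Modelling the system. Down time and band crossings

### *3.1. The down time*

Let $f_i$ be the time of the $i$th removal and $r_j$ the completion time of job $j$, with $f_0=0$ and $r_j=0$ for $j\le0$. Let $k_j$ be the number of units in the system when job $j$ arrives. This job arrives at removal number $n+j-k_j$. After $i$ removals and $j-1$ services there are $n-i+j-1$ operational units. Therefore, until the system is replaced,

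$$f_i=\max(f_{i-1},r_{i-n})+\xi_i,\qquad r_j=\max(r_{j-1},f_{n+j-\rho_j})+\eta_j,\tag{1}$$

where $\rho_j=\min(R,k_j)$. Define

$$D_j=(r_j-f_{n+j-1})^+,\qquad Q_j=(f_{n+j-1}-r_j)^+,\qquad Q_0=\infty .$$

Thus $D_j$ is the down time that precedes period $n+j$, and $f_i=\sum_{l\le i}\xi_l+\sum_{j\le i-n}D_j$. Let $H_j$ be the time from the start of job $j$ to $f_{n+j-1}$.

**Lemma 1.** *For any nonnegative times and any $\rho_j\in\{1,\dots,n\}$, recursion (1) gives*

$$H_j=\min\Big(Q_{j-1}+\xi_{n+j-1},\ \sum_{l=1}^{\rho_j-1}\xi_{n+j-l}\Big),\qquad Q_j=(H_j-\eta_j)^+,\qquad D_j=(\eta_j-H_j)^+.\tag{2}$$

*Proof.* The last two identities follow from the definitions. The system is never down between $r_{j-1}$ and $f_{n+j-1}$, and for $j\ge2$ this interval has length $Q_{j-1}+\xi_{n+j-1}$.

If $f_{n+j-\rho_j}\ge r_{j-1}$, as happens for $j=1$, job $j$ starts inside this interval, and $H_j$ equals the sum in (2). Otherwise the job starts at $r_{j-1}$. The interval is then covered by the periods that appear in the sum, so its length is the smaller of the two terms. ∎

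Given increasing sequences $(t_l)$ and $(s_l)$ and an integer $k\ge0$, consider the condition

$$t_{l+1}<s_l\quad(1\le l\le k)\qquad\text{and}\qquad t_{k+R}<s_{k+1}.\tag{3}$$

Suppose that the sequences have no common point. Let a path start at $0$, rise by one at each $t_l$ and fall by one at each $s_l$. Then (3) holds for some $k$ if and only if the first step is a rise and the path reaches $R$ before returning to $0$.

**Lemma 2.** *Let $\rho_1=\dots=\rho_j=R$ and $x\ge0$. Put $t_1=x$, $t_{l+1}=t_l+\xi_{n+j-l}$ and $s_l=\eta_j+\dots+\eta_{j-l+1}$. Then $D_j>x$ if and only if (3) holds for some $k\le j-1$.*

*Proof.* Put $c_k=s_{k+1}-t_{k+1}$. The inequality $D_j>x$ means $H_j<c_0$. By (2), $H_{j-k}<c_k$ holds exactly when at least one of the following does:

- $t_{k+R}<s_{k+1}$;
- $k<j-1$, $\ t_{k+2}<s_{k+1}$ and $H_{j-k-1}<c_{k+1}$.

Iterating from $k=0$ proves the claim. ∎

Now let $p=0$ and $R=n$. The solution of (1) is increasing in its initial values. Restarting the system at $r_i$ therefore shows that $(r_i)$ is a subadditive process. Also $f_i\le r_i\le f_{i+n}$. By Kingman's theorem [16], $f_i/i$ and $r_i/i$ converge almost surely and in mean to a constant $\gamma_n$. The long-run availability is

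$$A_n=a/\gamma_n,\qquad\text{and}\qquad\gamma_n\ge\max(a,b).$$

Condition (I) is not needed for this. By induction in (1), changing every service time by at most $\varepsilon$ changes $r_j$ by at most $j\varepsilon$, and so changes $\gamma_n$ by at most $\varepsilon$.

### *3.2. The free process*

Take independent i.i.d. sequences $(\xi_l)$ and $(\eta_l)$. Let $g_R(x)$ be the probability that (3) holds for some $k\ge0$ when

$$t_l=x+\xi_1+\dots+\xi_{l-1},\qquad s_l=\eta_1+\dots+\eta_l .$$

Define $h_R(x)$ in the same way with $\xi$ and $\eta$ exchanged. By (3), both functions are nonincreasing in $x$ and in $R$.

Next take two independent stationary renewal processes on the real line. The *up-epochs* have spacings distributed as $\xi$, and the *down-epochs* have spacings distributed as $\eta$. Stationarity refers to all real shifts, even for integer spacings, so the two processes almost surely have no common point. The *free process* $Z$ is right-continuous, has $Z(0)=0$, rises by one at each up-epoch and falls by one at each down-epoch.

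A *band of width $n$* is an interval $[\ell,\ell+n]$ with $\ell\in\mathbb Z$. An *up-crossing* of it starts with a step from $\ell$ to $\ell+1$ and ends on first reaching $\ell+n$, without a return to $\ell$. Down-crossings are defined symmetrically. Let $u_n$ and $d_n$ be the intensities (mean numbers per unit time) of up-crossings and down-crossings, counted over all bands of width $n$.

Two standard facts from Palm calculus [17] will be used.

- Two stationary families of epochs have the same intensity if they are matched one-to-one by a rule that commutes with time shifts.
- Seen from a typical up-epoch, the up-epochs have i.i.d. spacings in both directions, and the down-epochs form an independent stationary renewal process. The symmetric statement holds at a typical down-epoch.

In the real system, each of the two clocks stops from time to time. In the free process neither does. Nevertheless, the free process determines the availability exactly.

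**Theorem 1.** *In the basic system,*

$$\gamma_n=a+\int_0^\infty g_n(x)\,dx=a+ab\,u_n=b+ab\,d_n .\tag{4}$$

*In particular, $A_n=1/(1+b\,u_n)$.*

*Proof.* By Lemma 2 and (I), $P(D_j>x)$ increases to $g_n(x)$ as $j\to\infty$. Hence $ED_j\to\int g_n$, which gives the first equality.

At a typical up-epoch, the current spacing of the down-epochs has age $x$ and length $\eta_1$ with joint law $b^{-1}\mathbf 1\{0<x<\eta_1\}\,dx\,P(d\eta_1)$. Measure time from the beginning of this spacing. The up-epoch starts an up-crossing of width $n$ exactly when (3), with $R=n$, holds for some $k$. This event already implies $x<\eta_1$. Up-epochs have intensity $1/a$, so $u_n=(ab)^{-1}\int g_n$.

Finally, put $f'_i=r_i$ and $r'_j=f_{j+n}$. These sequences satisfy (1) with operating times $\eta_i$ and service times $\xi_{j+n}$. Their initial values lie in $[0,f_n]$, so they differ by at most $f_n$ from the solution with zero initial values. Hence $\gamma_n$ is unchanged when the two distributions are exchanged. This gives the last equality. ∎

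## 4. The availability as a function of the number of units

**Theorem 2.** *In the basic system, with arbitrary distributions of finite mean, the numbers $\Delta_n=\gamma_n-\gamma_{n+1}$ are nonnegative and satisfy*

$$\Delta_n-\Delta_{n+1}\ \ge\ \frac{\Delta_n\Delta_{n+1}}{\max(a,b)},\qquad n\ge1.\tag{5}$$

*Consequently $A_{n+1}^2\ge A_nA_{n+2}$ for every $n\ge1$.*

It is enough to prove this for $a\ne b$. If $a=b$, we add $\varepsilon$ to the service times and let $\varepsilon\downarrow0$. So assume $a\ne b$, which makes $|Z(t)|\to\infty$ as $t\to\pm\infty$, and fix $n$.

### *4.1. Visits to a band*

A *visit* to a band of width $n$ is a maximal time interval during which $Z$ stays in the band. Every visit is bounded. It is a *lower* visit if $Z$ enters from below, and an *upper* visit otherwise. The crossings of the band during a visit alternate in direction. The first one, if there is one, is upward in a lower visit and downward in an upper visit.

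Let $\beta_j$ be the intensity of lower visits with at least $j$ crossings, over all bands of width $n$. It is also the intensity of $j$th crossings of lower visits. Define $\tau_j$ likewise for upper visits, and put

$$\beta_{\rm e}=\beta_2+\beta_4+\cdots,\qquad\beta_{\rm o}=\beta_3+\beta_5+\cdots,$$

with the same notation for $\tau$. These sums are finite, because each epoch completes at most one crossing of width $n$. Write $\delta_m=\Delta_m/(ab)$. By (4),

$$\delta_m=u_m-u_{m+1}=d_m-d_{m+1}\ge0 .$$

**Lemma 3.** *We have $\delta_n-\delta_{n+1}=\beta_{\rm o}+\tau_{\rm o}$ and $\beta_{\rm e}\tau_{\rm e}\ge\delta_n\delta_{n+1}$.*

*Proof.* The up-crossings of width $n$ are the odd-numbered crossings of lower visits and the even-numbered crossings of upper visits.

An up-crossing of $[\ell-1,\ell+n]$ starts exactly when a lower visit to $[\ell,\ell+n]$ with at least one crossing starts. An up-crossing of $[\ell-1,\ell+n+1]$ corresponds to a lower visit to $[\ell,\ell+n]$ that leaves through the top, that is, to one with an odd number of crossings. Hence

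$$u_n=\beta_1+\beta_{\rm o}+\tau_{\rm e},\qquad u_{n+1}=\beta_1,\qquad u_{n+2}=\sum_{j\text{ odd}}(\beta_j-\beta_{j+1})=\beta_1+\beta_{\rm o}-\beta_{\rm e}.$$

Thus $\delta_n=\beta_{\rm o}+\tau_{\rm e}$ and $\delta_{n+1}=\beta_{\rm e}-\beta_{\rm o}$. The same count for down-crossings gives $\delta_n=\tau_{\rm o}+\beta_{\rm e}$. The first claim follows by subtraction, and then

$$\beta_{\rm e}\tau_{\rm e}=(\delta_n-\tau_{\rm o})(\delta_n-\beta_{\rm o})=\delta_n\delta_{n+1}+\beta_{\rm o}\tau_{\rm o}.\qquad∎$$

### *4.2. Comparing upper and lower visits*

Suppose that $Z$ has just completed an up-crossing. A crossing back may be very unlikely, because the next down-epoch may be far away. The same can happen after a down-crossing. The next lemma compares the two waiting times and shows that the two obstructions cannot both dominate.

**Lemma 4.** *We have $\beta_{\rm o}+\tau_{\rm o}\ge\min(a,b)\,\beta_{\rm e}\tau_{\rm e}$.*

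*Proof.* Let $\mathcal U$ be the set of up-epochs that complete an even-numbered crossing of an upper visit. Mark each with the time to the next down-epoch, and let $\mu(B)$ be the intensity of those whose mark lies in $B$.

Similarly, let $\mathcal V$ be the set of down-epochs that complete an even-numbered crossing of a lower visit. Mark each with the time to the next up-epoch, and let $\nu$ be the corresponding measure.

The total masses of $\mu$ and $\nu$ are $\tau_{\rm e}$ and $\beta_{\rm e}$. The measure $\mu$ has no atoms, since it is dominated by $(ab)^{-1}P(\eta>y)\,dy$.

*Step 1. We show that*

$$\tau_{\rm o}\ge\int h_n(y)\,\mu(dy).\tag{6}$$

Place a typical up-epoch at time $0$. Whether it belongs to $\mathcal U$ depends only on the path up to time $0$. Condition on this path and on the mark $y$. The later down-epochs are at $y,y+\eta_1,\dots$ and the later up-epochs at $\xi_1,\xi_1+\xi_2,\dots$, with fresh independent spacings.

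With probability $h_n(y)$, the next step therefore starts a down-crossing of width $n$. If $0\in\mathcal U$, this is a crossing of the same upper visit, and its number is odd and at least $3$. Different points of $\mathcal U$ give different crossings. This proves (6).

*Step 2. Between two consecutive up-epochs there is at most one point of $\mathcal V$.*

Let $t\in\mathcal V$ and $Z(t)=\ell$. Let $t'>t$ be a down-epoch before the next up-epoch, so that $\ell'=Z(t')<\ell$. The only band whose crossing $t'$ could complete is $[\ell',\ell'+n]$.

Just before the crossing that ends at $t$, the process was at $\ell+n>\ell'+n$. From then until $t'$ it does not go below $\ell'$. The visit to $[\ell',\ell'+n]$ that contains $t'$ is therefore an upper visit, and $t'\notin\mathcal V$.

*Step 3. We show that*

$$\nu((y,\infty))\le h_n(y)/a,\qquad y>0.\tag{7}$$

Again place a typical up-epoch at $0$. Let $F$ be the event that some $t\in\mathcal V$ with $t<-y$ lies after the preceding up-epoch. By Step 2, $\nu((y,\infty))=P(F)/a$.

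Let $-y^*$ be the last down-epoch before $-y$. On $F$ we have $t\le-y^*$, and there is no up-epoch in $[t,0)$. Hence $Z(-y^*)\le\ell$, where $\ell=Z(t)$. From its last stay at $\ell+n$ before $t$ until just before $-y^*$, the process remains strictly above $Z(-y^*)$.

Now read $Z-Z(-y^*)$ backwards in time, beginning with the step at $-y^*$. This path rises at distances $y^*,y^*+\eta_1,\dots$ from the origin and falls at distances $\xi_1,\xi_1+\xi_2,\dots$. Here the $\eta_l$ are the spacings of the down-epochs before $-y^*$, and the $\xi_l$ are those of the up-epochs before $0$. On $F$, the first step is a rise and the path reaches $n$ before returning to $0$.

These spacings form two independent i.i.d. sequences, independent of $y^*$. Therefore $P(F)\le E\,h_n(y^*)\le h_n(y)$, which proves (7).

*Step 4.* Combining (6) and (7),

$$\tau_{\rm o}\ge a\,(\mu\otimes\nu)\{(y,v):v>y\}.$$

The same argument applied to $-Z$ gives

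$$\beta_{\rm o}\ge b\,(\mu\otimes\nu)\{(y,v):y>v\}.$$

The diagonal has measure zero, because $\mu$ has no atoms. Adding the two inequalities proves the lemma. ∎

### *4.3. Proof of Theorem 2*

Lemmas 3 and 4 give $\delta_n-\delta_{n+1}\ge\min(a,b)\,\delta_n\delta_{n+1}$. Multiplying by $ab$ yields (5). Since $\gamma_{n+1}\ge\max(a,b)$,

$$\gamma_n\gamma_{n+2}-\gamma_{n+1}^2=\gamma_{n+1}(\Delta_n-\Delta_{n+1})-\Delta_n\Delta_{n+1}\ge0 .$$

As $A_n=a/\gamma_n$, the availability is log-concave. ∎

## 5. The threshold policy

### *5.1. Loss of units*

Let $0<p<1$, and let $T$ be the mean time until the system is replaced. The mean operating time in this cycle is $an/p$, by Wald's identity. If $J$ is the number of jobs in the cycle, then

$$T=\frac{an}{p}+E\sum_{j\le J}D_j,\tag{8}$$

and the availability is $an/(pT)$.

We allow the threshold to depend on the number of surviving units. Let $\mathbf R=(R_1,\dots,R_n)$ with $1\le R_k\le k$. A job that arrived when the system had $k$ units is started, in its turn, as soon as fewer than $R_k$ units are operational. Then (1) holds with $\rho_j=R_{k_j}$. Assumption 4 is the case $R_k=\min(R,k)$. Below, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

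**Theorem 3.** *Assume $0<p<1$, immediate recall and (I). Then $T(\mathbf R)$ is nonincreasing and L$^\natural$-convex. That is, for all admissible $\mathbf R,\mathbf R'$ and every integer $\alpha\ge0$,*

$$T(\mathbf R)+T(\mathbf R')\ge T\big(\mathbf R\wedge(\mathbf R'+\alpha\mathbf 1)\big)+T\big((\mathbf R-\alpha\mathbf 1)\vee\mathbf R'\big).\tag{9}$$

*For a single threshold, $T$ is convex in $R$, and so is the reciprocal of the availability.*

*Proof.* Let $X_i$ and $Y_j$ be the partial sums of the $\xi_i$ and the $\eta_j$. For $j\le J$ put

$$\underline z_j=X_{n+j-\rho_j}-Y_{j-1},\qquad\overline z_j=X_{n+j-1}-Y_j .$$

We first show that the total down time equals

$$\Psi(\underline z,\overline z)=\min\Big\{\sum_{j\le J}(x_j-y_j)^+:\ x_j\ge\underline z_j,\quad y_j\le\overline z_j,\quad x_j\ge y_{j-1}\ (j\ge2)\Big\}.$$

Take $x_j=X_{n+j-1}-Y_{j-1}-H_j$ and $y_j=\overline z_j-Q_j$. By (2),

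$$x_1=\underline z_1,\qquad x_j=\max(y_{j-1},\underline z_j),\qquad y_j=\min(x_j,\overline z_j),\qquad x_j-y_j=D_j .$$

So this point is feasible and has cost $\sum D_j$.

Let $(x',y')$ be any feasible point. Let $e_j$ be the sum of its first $j$ cost terms minus $D_1+\dots+D_j$, with $e_0=0$. We claim that $e_j\ge(y_j-y'_j)^+$. The claim for $j-1$ gives $e_{j-1}\ge0$ and $x_j-x'_j\le e_{j-1}$, and both also hold for $j=1$. If $D_j>0$, then $y_j=\overline z_j\ge y'_j$. Hence, whether or not $D_j>0$,

$$D_j+(y_j-y'_j)^+=(x_j-y'_j)^+\le e_{j-1}+(x'_j-y'_j)^+ .$$

This is the claim for $j$. In particular $e_J\ge0$, so the total down time is $\Psi$. Raising a threshold lowers $\underline z$, and therefore $T$ is nonincreasing.

The maximum of feasible points for two sets of constraints is feasible for the maximum of the constraints, and likewise for the minimum. The function $(x-y)^+$ is submodular. Thus

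$$\Psi(\underline z,\overline z)+\Psi(\underline z',\overline z')\ge\Psi(\underline z\vee\underline z',\overline z\vee\overline z')+\Psi(\underline z\wedge\underline z',\overline z\wedge\overline z').\tag{10}$$

Apply (10) to two systems with the same outcomes. The first has thresholds $\mathbf R$ and the shifted operating times $(\xi_{i+\alpha})$. The second has thresholds $\mathbf R'$ and operating times $(\xi_i)$. Adding $X_\alpha$ to all the constraints of the first system does not change $\Psi$, and turns them into

$$X_{n+j+\alpha-R_{k_j}}-Y_{j-1}\qquad\text{and}\qquad X_{n+j+\alpha-1}-Y_j .$$

Since $X$ is increasing, the maxima in (10) describe the shifted system with thresholds $\mathbf R\wedge(\mathbf R'+\alpha\mathbf 1)$. The minima describe the unshifted system with thresholds $(\mathbf R-\alpha\mathbf 1)\vee\mathbf R'$. By (I), the shift does not change expectations. This proves (9).

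For $2\le R\le n-1$, take $R_k=\min(R+1,k)$, $R'_k=\min(R-1,k)$ and $\alpha=1$. Both vectors on the right of (9) are at most $(\min(R,k))_k$. Monotonicity then gives $T(R+1)+T(R-1)\ge2T(R)$. ∎

### *5.2. Preventive maintenance*

With preventive maintenance, the length of a period carries information about the job it produces, and (I) usually fails. The threshold policy weakens the effect of this dependence. When the system has many more than $R$ units, the job in service was created long before the current operating period.

**Theorem 4.** *Assume $0<p<1$ and immediate recall, with any dependence between the length and the outcome of a period. Let $A(n,R)$ be the availability. For each fixed $R$,*

$$\lim_{n\to\infty}A(n,R)=\frac1{p+(1-p)/A_R},$$

*where $A_R$ is the availability of the basic system with $R$ units and the same marginal distributions of $\xi$ and $\eta$. This limit is log-concave in $R$.*

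*Proof.* Fix $m\ge1$. For $j>m$, let $G_j$ be the event that job $j$ exists and $k_j\ge R+m$. Equivalently, at least $j$ of the first $n+j-R-m$ periods produce a job. On $G_j$, Lemma 2 applies and gives

$$E_m^-(x)\subseteq\{D_j>x\}\subseteq E_m^+(x).$$

Here $E_m^-(x)$ is the event that (3) holds for some $k<m$, and

$$E_m^+(x)=E_m^-(x)\cup\{t_{l+1}<s_l\text{ for all }l\le m\}.$$

These events involve only $\eta_{j-m+1},\dots,\eta_j$ and operating times of index greater than $n+j-R-m$. The event $G_j$, and on it these service times, are determined by the earlier periods. Moreover, the service times remain i.i.d. given the loss indicators. Conditionally on $G_j$, all the variables involved are therefore independent, with their original distributions. Hence

$$e_m^-\le E[D_j\mid G_j]\le e_m^+,\qquad e_m^\pm=\int_0^\infty P(E_m^\pm(x))\,dx,$$

where the probabilities are computed for independent sequences.

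By monotone convergence, $e_m^-\to\int g_R=\gamma_R-a$. For $x>0$, the events $E_m^+(x)\setminus E_m^-(x)$ decrease to the event that $\sum_{i\le l}(\eta_i-\xi_i)>x$ for all $l$ and (3) never holds. If $b\le a$, the first requirement has probability zero. If $b>a$, then $s_{k+1}-t_{k+R}\to\infty$, so the two requirements are almost surely incompatible. The integrands are bounded by $P(\eta>x)$, and thus $e_m^+\to\gamma_R-a$ as well.

On average, $(1-p)/p$ jobs arrive while the system has any given number of units. The jobs with $j\le m$ or $k_j<R+m$ therefore have a mean number that is bounded in $n$. Since $D_j\le\eta_j$, their total mean down time is also bounded. Letting first $n$ and then $m$ tend to infinity,

$$\frac1n\,E\sum_{j\le J}D_j\longrightarrow\frac{1-p}{p}\,(\gamma_R-a).$$

The formula now follows from (8). By Theorem 2, $1/A_R$ is log-convex, and a sum of log-convex sequences is log-convex. ∎

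### *5.3. Multiple vacations*

Assumption 4 is now replaced by the policy of [3]. The repairperson is initially on vacation, and leaves again whenever a service ends with $R$ units operational. On returning, the repairperson stays if fewer than $R$ units are operational and otherwise takes another vacation. Vacation lengths are positive and i.i.d., have finite mean, and are independent of everything else. A removal that coincides with a decision is counted before the decision.

**Theorem 5.** *Assume $p=0$ and (I). Suppose that the operating times are exponential, or that they are nondegenerate geometric and all other times are integers. For arbitrary service and vacation distributions of finite mean, the availability is log-concave in $R\in\{1,\dots,n\}$.*

*Proof.* Let $\Lambda$ be the number of removals that would occur during one service if units never ran out. Then $P(\Lambda=0)>0$. A service that starts with $x$ operational units ends with $(x-\Lambda)^++1$.

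Let $w_x$ be the mean number of consecutive services needed to pass from $x$ to $x+1$ operational units. It is finite. Put $w_x=0$ for $x<0$. Conditioning on the first service gives, for $x\ge0$,

$$w_x=1+\sum_{l=1}^xP(\Lambda\ge x+1-l)\,w_l .$$

Subtracting consecutive equations gives

$$w_x=\sum_{l=1}^{x+1}P(\Lambda=x+1-l)\,w_l .$$

Consider a random walk with steps $1-\Lambda$ started at $x$. By optional stopping, $w_x/w_{x+1}$ is the probability that it reaches $x+1$ before visiting $(-\infty,0]$ at a positive time. This is the classical ruin formula for skip-free walks [18]. The probability is nondecreasing in $x$. Hence, for every $i\ge1$, the ratio $w_{R-i}/w_R$ is at most one and is nondecreasing in $R$.

Let $\Gamma$ be the number of removals during one vacation if units never ran out, conditioned to be positive. After the initial stage, the repairperson alternates between absences and working spells. The mean length $v$ of an absence is finite and does not depend on $R$. A spell starts with $(R-\Gamma)^+$ operational units, so its mean number of services is

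$$\kappa_R=\sum_{i\ge1}P(\Gamma\ge i)\,w_{R-i}.$$

It follows that

$$\frac{\kappa_{R+1}-\kappa_R}{\kappa_R}=\frac{1-\sum_{i\ge1}P(\Gamma=i)\,w_{R-i}/w_R}{\sum_{i\ge1}P(\Gamma\ge i)\,w_{R-i}/w_R}.$$

The numerator is nonnegative and nonincreasing in $R$, and the denominator is nondecreasing. So $\kappa_R$ is log-concave. By the renewal-reward theorem, the long-run time per job is $b+v/\kappa_R$, which is log-convex. The availability is $a/(b+v/\kappa_R)$. ∎

## 6. Rewards and costs

### *6.1. Allocation of spare units*

Consider $m$ independent basic systems in series, each with its own repairperson and each running regardless of the others. The usual objective is the product $\prod_iA^{(i)}_{n_i}$ of their availabilities.

**Corollary 1.** *Start with one unit in each subsystem. Repeatedly add a unit to a subsystem for which $A^{(i)}_{n_i+1}/A^{(i)}_{n_i}$ is largest. For arbitrary distributions of finite mean, each allocation obtained is optimal for its total number of units.*

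*Proof.* By Theorem 2, the increments of each $\log A^{(i)}_n$ are nonincreasing. After $N$ steps the procedure has therefore collected the $N$ largest increments. This is the marginal analysis of [2]. ∎

### *6.2. The optimum thresholds*

In the setting of Theorem 3, let $B$ be the profit per unit of operating time and $C$ the loss per unit of down time. Let $K(\mathbf R)$ be the mean of all other costs in a cycle. The net profit per unit of time is

$$\Phi(\mathbf R)=\frac{(B+C)\,an/p-K(\mathbf R)}{T(\mathbf R)}-C .$$

**Corollary 2.** *Under the assumptions of Theorem 3, suppose that $K$ is a sum of convex functions of the individual $R_k$. Let $\Phi(\mathbf R^*)\ge-C$. If no admissible vector $\mathbf R^*\pm\mathbf 1_S$, with $S\subseteq\{1,\dots,n\}$, has a larger profit, then $\mathbf R^*$ is a global optimum. For a single threshold and $K$ convex in $R$, the same holds with the neighbours $R^*\pm1$.*

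*Proof.* The function

$$F(\mathbf R)=T(\mathbf R)\big(\Phi(\mathbf R^*)-\Phi(\mathbf R)\big)=\big(\Phi(\mathbf R^*)+C\big)T(\mathbf R)+K(\mathbf R)-(B+C)\,an/p$$

is L$^\natural$-convex. It vanishes at $\mathbf R^*$ and is nonnegative at the stated neighbours. A point that minimises an L$^\natural$-convex function among these neighbours minimises it globally [15, Chapter 7]. Hence $F\ge0$. For a single threshold, $F$ is convex and the same conclusion follows. ∎

## 7. Examples

### *7.1. Theorem 2 is sharp*

Let $\xi=1$. Let $\eta$ equal an integer $L\ge2$ with probability $\varepsilon$, and $0$ otherwise. Put $q=1-\varepsilon$.

For $n\le L+1$, recursion (2) gives $Q_j=0$ after each long job. From the first long job onwards, $H_j$ is therefore the minimum of $n-1$ and the distance back to the previous long job. Its limiting mean is $(1-q^{n-1})/\varepsilon$. Thus

$$\gamma_n=\varepsilon L+q^{n-1},\qquad1\le n\le L+1 .$$

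If $\varepsilon L\le1$, then $\max(a,b)=1$. For $n\le L-1$, the ratio of the two sides of (5) is then $q^{-n}$, which tends to one as $\varepsilon\to0$. So the constant in (5) cannot be improved for any $n$.

Now fix $s>0$. As a function of a real variable $n$, the second derivative of $(\varepsilon L+q^{n-1})^{-s}$ has the sign of $s\,q^{n-1}-\varepsilon L$. For small $\varepsilon$, the sequence $A_n^{\,s}$ is therefore strictly convex on the whole range $1\le n\le L+1$.

Both conclusions persist if the service time $0$ is replaced by $1/N$, with $N$ large. Multiplying all times by $N$ then gives discrete PH distributions.

### *7.2. Preventive maintenance can give increasing returns*

Let $p=0$ and $R=n$. Fix an integer $c\ge4$ and put $L=c(2c+2)$. Operating periods are of the three kinds in Table 1.

**Table 1.** Operating periods and their outcomes

| Kind of period | Probability | $\xi$ | $\eta$ |
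|---|---|---|---|
| Ordinary, preventive maintenance | $(1-\varepsilon)/2$ | $1$ | $c+1$ |
| Ordinary, corrective repair | $(1-\varepsilon)/2$ | $c+2$ | $2c+2$ |
| Long, corrective repair | $\varepsilon$ | $L$ | $2c+2$ |

**Proposition 1.** *For all small $\varepsilon>0$, the availability of this system is strictly log-convex on $3\le n\le c+1$.*

*Proof.* Put $m=n-1$, so that $2\le m\le c$. The work in the repair facility at the start of period $i$ is

$$W_i=r_{i-1}-\max(f_{i-1},r_{i-n}).$$

It is independent of the kind of period $i$. It comes from at most $m$ jobs, so $W_i\le L$. During a long period the repairperson is therefore idle for a time $L-W_i$.

We also have $W_i=\min(r_{i-1}-f_{i-1},\,r_{i-1}-r_{i-n})$. For $i>n$ the second term is at least $2c+2$. The first equals $2c+2$ after a long period. After an ordinary period with $W_{i-1}\ge c+2$, it equals $W_{i-1}+c$. By induction, $W_i\ge c+2$ for all $i$ after the first long period of index at least $n$. From then on there is no idle time in ordinary periods. Hence

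$$\gamma_n=b+\varepsilon(L-\overline W),$$

where $\overline W$ is the Cesàro limit of $EW_i$.

Suppose that this initial stage is over and that the $N$ periods before $i$ are all ordinary, where $N$ is a large constant depending only on $c$. This has limiting probability $1-O(\varepsilon)$. Then

$$W_i=\eta_{i-m}+\dots+\eta_{i-1}-Q_{i-n},$$

and along this stretch $Q_j=(Q_{j-1}+\xi_{j+m}-\xi_j-c)^+$.

By telescoping, the sum of $k$ consecutive increments in this recursion is $e-(k-e)c$ for an integer $e\le\min(k,m)$. It equals $k$ if all the increments are $1$. Otherwise it is at most $m-c\le0$. It also tends to $-\infty$ uniformly as $k$ grows, while $Q_j\le mL$. So the initial value of $Q$ is irrelevant when $N$ is large.

It follows that $Q_{i-n}$ is the length of the final run of increments equal to $1$. This length is at least $k$ with probability $4^{-k}$ for $k\le m$, and never exceeds $m$. Therefore

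$$\gamma_n=b+\varepsilon\Big(L-\frac{3(c+1)}2\,m+\frac{1-4^{-m}}3\Big)+O(\varepsilon^2).$$

The bracket is strictly concave in $m$. For small $\varepsilon$, $\gamma_n$ is thus strictly concave on the stated range, and $a/\gamma_n$ is strictly log-convex there. ∎

### *7.3. Vacations can give increasing returns*

Let $p=0$ and $n\ge6$. Let every operating period last $3$, every service $1$ and every vacation $18$. For $R\le6$, after the initial stage, the repairperson always returns to find no operational unit.

After $t$ consecutive services there are $t-\lfloor(t-1)/3\rfloor$ operational units. Working spells therefore contain $5$, $6$ and $8$ services for $R=4$, $5$ and $6$. The corresponding availabilities are $15/23$, $3/4$ and $12/13$, and

$$\Big(\frac34\Big)^2<\frac{15}{23}\cdot\frac{12}{13}.$$

So the assumption of memoryless operating times cannot be dropped from Theorem 5.

## 8. Conclusions

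In the classical cold-standby system with one repairperson and independent times, each additional unit multiplies the availability by a factor no larger than the previous one. This holds for all distributions of finite mean, and no positive power of the availability is concave in the same generality. As a consequence, marginal allocation of spares among such systems in series is optimal without any ageing assumption.

For the threshold policy, diminishing returns have been established in three settings:

- loss of units and immediate recall under (I), as convexity of the mean time to replacement;
- loss of units and immediate recall with preventive maintenance, as log-concavity of the availability in the limit of many units;
- multiple vacations under (I), with memoryless operating times and no losses, as log-concavity of the availability.

These results do not cover the full model of [3], which combines all these features with PH shock times. The examples of Sections 7.2 and 7.3 show that log-concavity does not hold in that generality.
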